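\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{restateone}{Theorem 1 (Restated)}
\newtheorem*{restatetwo}{Theorem 2 (Restated)}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\iid}{\mathrm{i.i.d.}_{\cN}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[2]{|#1\rangle\!\langle #2|}
\newcommand{\onenorm}[1]{\left\|#1\right\|_1}
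\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\area}{area}

\title{A short proof of the lower bound on the space overhead\\ of fault-tolerant quantum computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The threshold theorem guarantees that weak noise can be overcome at the price of additional qubits. Fawzi, M\"uller-Hermes and Shayeghi (ITCS 2022) showed that part of this price is unavoidable. Under i.i.d.\ noise given by any non-unitary qubit channel $\cN$, the time for which a circuit can store a qubit is at most exponential in its width, even with fresh ancillas and perfect classical computation. They deduced that protecting $n$ qubits for $T$ steps to arbitrary accuracy takes at least $\max\{\rQ(\cN)^{-1}n,\alpha_\cN\log T\}$ physical qubits, where $\rQ$ is the quantum capacity.

We give an elementary proof of the storage bound that treats unital and non-unital noise together. It uses one rank-one Kraus operator of $\cN$, determinants of $2\times2$ matrices, and the triangle inequality. The logarithmic term follows for every accuracy $\epsilon\le1/6$, in place of $1/128$, with no loss in the constant $\alpha_\cN$. The capacity term comes from the standard converse for quantum communication. As in the original proof, it is obtained in the limit $\epsilon\to0$. At fixed $\epsilon$ and $n$ a correction is necessary, and we give an explicit one.
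\end{abstract}

\section{Introduction}

A large quantum computer will have to work while its components are disturbed by their environment. The threshold theorem shows that this is possible with polylogarithmic overhead when the noise is weak enough (see, e.g., \cite{AB}). For computations that are not too long, a constant number of physical qubits per logical qubit is even sufficient~\cite{Got,FGL}.

Fawzi, M\"uller-Hermes and Shayeghi~\cite{FMS} proved that a restriction on the length cannot be avoided. For every non-unitary qubit noise channel, however weak, the number of physical qubits has to grow at least logarithmically with the length of the computation. This also settled a conjecture of Ben-Or, Gottesman and Hassidim~\cite{BGH} on amplitude damping.

For depolarizing noise the reason is easy to see. In each step, with exponentially small probability, all qubits are depolarized at once and only classical data survives. The difficulty lies in channels such as amplitude damping, which do not contain an entanglement breaking channel with any positive weight, and in combining them with a perfect classical memory. The purpose of this paper is to give a single short argument that covers every case. We begin by recalling the model.

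\subsection{The model}

We work in the circuit model of~\cite{FMS}. A circuit $C$ of \emph{length} $T$ is a sequence of arbitrary quantum channels $\cL_1,\dots,\cL_T$. At time $t\in\{0,\dots,T\}$ it holds $n_t$ qubits and a classical register of any finite size. Its \emph{width} is $\max_t n_t$. Before each step, a qubit channel $\cN$ acts on every qubit, and the value of the classical register is left unchanged. The noisy circuit is thus
\begin{equation}\label{eq:model}
 \iid(C)=\cL_T\circ\cN_{T-1}\circ\cdots\circ\cL_1\circ\cN_0,
 \qquad \cN_t=\Delta_t\otimes\cN^{\otimes n_t},
\end{equation}
where $\Delta_t(X)=\sum_z\proj zzX\proj zz$ is the noiseless classical channel. The steps $\cL_t$ may measure, discard qubits, add fresh ones, and act adaptively.

\subsection{Discussion of the results, the proof, and related work}

\textbf{Limits on storage time.} Let $\cI$ be the identity channel on a qubit and $\onenorm{\cdot}$ the induced trace norm. The following is Theorem~1 of~\cite{FMS}, with $1/6$ in place of $1/128$ and with an estimate for every length.

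\begin{theorem}\label{thm:memory}
For every non-unitary qubit channel $\cN$ there is $p\in(0,1]$ such that all circuits $C$ of length $T$ and width $n$, and all encoding and decoding channels $\cE$ and $\cD$, satisfy
\[
 \onenorm{\cD\circ\iid(C)\circ\cE-\cI}\ \ge\ \frac12\Big(1-\big(1-(p/2)^{2n}\big)^{T/2}\Big).
\]
If $T\ge(2/p)^{2n}$, the right-hand side exceeds $1/6$.
\end{theorem}

One can take $p=\|K\|^2$ for any rank-one Kraus operator $K$ of $\cN$. For amplitude damping this is the damping probability. The explicit constant of~\cite{FMS} is also a valid choice, as we check in the appendix.

The proof expands the whole computation into Kraus operators. Each branch maps the two logical basis states to two vectors, and we add up, over all branches, the areas that these pairs span. The total starts at $1$, and no channel increases it. The noise decreases it for the following reason. The channel $\cN$ always has a rank-one Kraus operator, because a quadratic equation has a root. Hence the projectors of a complete measurement of $n$ qubits are linear combinations of the operators $L^\dagger L$, where $L$ runs over Kraus operators of $\cN^{\otimes n}$, with coefficients that are only exponentially large. A complete measurement destroys all area, and two triangle inequalities show that the noise destroys an exponentially small fraction of it. The coefficients may be negative, which is why $\cN$ need not contain an entanglement breaking channel.

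The proof in~\cite{FMS} runs two copies of the circuit and follows their $\chi^2$-divergence from the separable states. Unital noise is treated through the tetrahedron of unital qubit channels. Non-unital noise requires the characterization of extremal channels, a comparison of the $\chi^2$ and trace-norm contraction coefficients, a semidefinite program for the fidelity, and two further lemmas for the classical registers. A stability theorem for the induced trace norm then leads back to one copy. None of these tools enters our proof of Theorem~\ref{thm:memory}, which consists of Lemma~\ref{lem:rankone}, Lemma~\ref{lem:area} and a short computation.

The work closest to ours is by Masajada, Philip and Streltsov~\cite{MPS}. They show that entanglement decays exponentially along a chain of channels with no correctable subspace, and they estimate the rate for tensor powers by choosing suitable Kraus representations. This gives a logarithmic lower bound for two classes of noise, treated separately: channels with an entanglement breaking component, and amplitude damping. Their result applies to qudits and excludes any surviving entanglement. It does not imply Theorem~\ref{thm:memory}, since a generic extremal qubit channel belongs to neither class.

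Following determinants along Kraus branches is an established idea. Gregoratti and Werner~\cite{GW} used it for a sequence of channels on one unencoded qubit, and we take from them the passage from determinants to fidelity. Up to normalization, the area is the concurrence~\cite{Woo} with a reference qubit. Its monotonicity~\cite{Vid} and its factorization law~\cite{Kon} are well known. The existence of a rank-one Kraus operator is the familiar fact that every plane in $\C^2\otimes\C^2$ contains a product vector~\cite{STV}. What we add is the use of signed linear combinations to turn this fact into a contraction estimate for every encoding into $n$ qubits.

\medskip\noindent
\textbf{Limits on fault tolerance.} A fault tolerance scheme has to simulate, among all circuits of width $n$ and length $T$, the one consisting of identity gates. This leads to the overhead bound, Theorem~2 of~\cite{FMS}. Schemes are defined in Section~\ref{sec:def}; as in~\cite{FMS}, they are not allowed to shorten the circuit. We write $h$ for the binary entropy and take logarithms to base $2$.

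\begin{theorem}\label{thm:overhead}
Let $\cN$ and $p$ be as in Theorem~\ref{thm:memory}, and put $\alpha_\cN=1/(2\log(2/p))$. Suppose that a fault tolerance scheme against $\iid$ noise simulates the identity circuit of width $n\ge1$ and length $T\ge1$ to accuracy $\epsilon\le1/6$, using $n'$ physical qubits. Then $\rQ(\cN)>0$ and
\[
 n'\ \ge\ \max\left\{\frac{(1-2\epsilon)n-h(\epsilon)}{\rQ(\cN)},\ \alpha_\cN\log T\right\}.
\]
In particular, even for $T=1$, if every accuracy can be reached with space overhead $n'/n\le\eta$, then $\eta\ge\rQ(\cN)^{-1}$.
\end{theorem}

The first term needs a comment. In~\cite{FMS} it is printed as $\rQ(\cN)^{-1}n$ for any constant $\epsilon\le1/128$, while the proof there lets $\epsilon$ become arbitrarily small and appeals to the definition of the capacity. The last sentence of Theorem~\ref{thm:overhead} is the statement obtained in this way. Read literally at fixed $\epsilon$ and $n$, the uncorrected bound is false (see Section~\ref{sec:bound}), so we do not claim it. At fixed $\epsilon$ and $n\to\infty$ it is true, by the recent strong converse for the quantum capacity~\cite{BT,CT}. We record this as Corollary~\ref{cor:strong}; neither theorem depends on it. Our argument for the capacity term is the usual weak converse~\cite{BKN}. The simplification offered here concerns Theorem~\ref{thm:memory}, which accounts for nearly all of the work in~\cite{FMS}.

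\subsection{Related work on noisy memories and quantum trajectories}

Uthirakalyani, Nayak and Chatterjee~\cite{UNC} strengthen the capacity term for gates of bounded size. Bharti, Haug and Tanggara~\cite{BHT} bound the total number of storage locations of a memory. They argue directly for erasure noise, and for general qubit noise they use a contraction argument on two copies, as in~\cite{FMS}. Hirche, George, Nuradha and Wilde~\cite{HGNW} bound storage times in terms of contraction coefficients for the mutual information.

Our argument can also be read as a statement about quantum trajectories. Maassen and K\"ummerer~\cite{MK} showed that a repeatedly measured system purifies unless the measurement has a dark subspace. Exponential convergence is proved in~\cite{BFPP}, using exterior squares of products of Kraus operators, and in~\cite{BAGG}. Those works iterate one fixed measurement. Here arbitrary channels are interleaved, and the issue is how the rate depends on the number of qubits.

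\section{Preliminaries}

All spaces are finite-dimensional. The standard facts in this section can be found in~\cite{Wat}.

\medskip\noindent
\textbf{Kraus representations.} Every quantum channel has the form $X\mapsto\sum_jK_jXK_j^\dagger$ with $\sum_jK_j^\dagger K_j=\id$. The Kraus operators $K_j$ can be chosen linearly independent. Replacing them by $\sum_k u_{jk}K_k$, for a unitary matrix $u$, does not change the channel.

\medskip\noindent
\textbf{Trace distance and entanglement fidelity.} As in~\cite{FMS}, the induced trace norm of a linear map $\cM$ is the maximum of $\onenorm{\cM(X)}$ over all matrices $X$ with $\onenorm X\le1$. Let $\cM$ be a channel on $\C^d$ with Kraus operators $A_\omega$, let $\cI_d$ be the identity channel, and let $\ket\Phi=d^{-1/2}\sum_i\ket{ii}$. The \emph{entanglement fidelity} of $\cM$ is
\[
 F(\cM)=\bra\Phi(\cI_d\otimes\cM)(\proj\Phi\Phi)\ket\Phi
 =\frac1{d^2}\sum_{i,k}\bra i\cM(\proj ik)\ket k
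 =\frac1{d^2}\sum_\omega|\Tr A_\omega|^2 .
\]
Each of the $d^2$ numbers $\bra i\cM(\proj ik)\ket k$ is within $\onenorm{\cM-\cI_d}$ of $1$. Therefore
\begin{equation}\label{eq:fid}
 \onenorm{\cM-\cI_d}\ge1-F(\cM).
\end{equation}

\noindent
\textbf{Quantum capacity.} The facts in this paragraph are used only in Section~\ref{sec:ft}. The \emph{coherent information} of a state $\rho_{RB}$ is $I_c(\rho)=H(\rho_B)-H(\rho_{RB})$, where $H$ is the von Neumann entropy. It is convex, invariant under local unitaries, and non-increasing under channels on $B$. By the Lloyd--Shor--Devetak theorem (see~\cite{Dev,Wat}), the quantum capacity is
\begin{equation}\label{eq:Q}
 \rQ(\cN)=\sup_{m\ge1}\ \sup_\rho\ \frac1m\,I_c\big((\cI_R\otimes\cN^{\otimes m})(\rho)\big),
\end{equation}
where $\rho$ ranges over the states of a reference system $R$ and $m$ input qubits.

\medskip\noindent
\textbf{Qubit channels.} Let $\sigma$ be the vector of the three Pauli matrices. A Hermitian $2\times2$ matrix can be written uniquely as $t\id+r\cdot\sigma$ with $t\in\R$ and $r\in\R^3$. Its eigenvalues are $t\pm|r|$, where $|r|$ is the Euclidean length, so its determinant is $t^2-|r|^2$. We need only one property of the noise.

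\begin{definition}\label{def:adm}
A number $p\in(0,1]$ is \emph{admissible} for $\cN$ if there are a Kraus representation $\{K_j\}$ of $\cN$, finitely many positive semidefinite rank-one operators $G_x$ with $\sum_xG_x=\id$, and real numbers $c_{xj}$ such that
\[
 G_x=\sum_jc_{xj}K_j^\dagger K_j\quad\text{for all }x,
 \qquad\sum_x|c_{xj}|\le\frac2p\quad\text{for all }j.
\]
\end{definition}

\begin{lemma}\label{lem:rankone}
Every non-unitary qubit channel has a Kraus representation in which $K_1$ has rank one. For any such representation, $p=\|K_1\|^2$ is admissible.
\end{lemma}

\begin{proof}
Start from linearly independent Kraus operators. There are at least two, since the channel is not unitary. The homogeneous quadratic polynomial $\det(aK_1+bK_2)$ has a zero $(a,b)\in\C^2$ with $|a|^2+|b|^2=1$. Replace $K_1$ and $K_2$ by $aK_1+bK_2$ and $-\bar bK_1+\bar aK_2$. The new $K_1$ is singular and non-zero, so it has rank one.

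Now write $K_1^\dagger K_1=pG_0$, where $G_0$ is a rank-one projector and $p\in(0,1]$. Then $G_1=\id-G_0$ is a rank-one projector as well, and
\[
 G_0=\frac1pK_1^\dagger K_1,\qquad
 G_1=\Big(1-\frac1p\Big)K_1^\dagger K_1+\sum_{j\ge2}K_j^\dagger K_j .
\]
The sum $|c_{0j}|+|c_{1j}|$ equals $2/p-1$ for $j=1$ and equals $1$ otherwise.
\end{proof}

\section{Maximal storage time of a noisy circuit}

For a linear map $A$ from $\C^2$ to a Hilbert space, define
\[
 \area(A)=\sqrt{\det(A^\dagger A)} .
\]
This vanishes if $A$ has rank at most one, and equals $1$ if $A$ is an isometry. For every $2\times2$ matrix $B$ we have $\area(AB)=\area(A)\,|\det B|$. The next lemma is the core of the proof.

\begin{lemma}\label{lem:area}
Let $\{L_\bj\}$ be a Kraus representation of a quantum channel, and let $A$ be a linear map from $\C^2$ to its input space.
\begin{enumerate}
\item[(a)] We have $\sum_\bj\area(L_\bj A)\le\area(A)$.
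\item[(b)] If the channel is $\cN^{\otimes n}$ and $L_\bj=K_{j_1}\otimes\cdots\otimes K_{j_n}$, with $K_j$ and $p$ as in Definition~\ref{def:adm}, then
\[
 \sum_\bj\area(L_\bj A)\le\sqrt{1-(p/2)^{2n}}\ \area(A).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $A$ has rank at most one, all terms vanish. Otherwise $A=VB$ for an isometry $V$ and an invertible $2\times2$ matrix $B$. The factor $|\det B|$ cancels, so we may assume that $A=V$. Write
\[
 V^\dagger L_\bj^\dagger L_\bj V=t_\bj\id+r_\bj\cdot\sigma .
\]
These matrices are positive semidefinite and sum to $\id$, so $t_\bj\ge0$ and $\sum_\bj t_\bj=1$. Since $\area(L_\bj V)^2=t_\bj^2-|r_\bj|^2$, the vector $(\area(L_\bj V),|r_\bj|)\in\R^2$ has length $t_\bj$. The triangle inequality in $\R^2$ gives
\begin{equation}\label{eq:circle}
 \Big(\sum_\bj\area(L_\bj V)\Big)^2+\Big(\sum_\bj|r_\bj|\Big)^2\le1,
\end{equation}
which proves (a).

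For (b), put $G_\bx=G_{x_1}\otimes\cdots\otimes G_{x_n}$ and $c_{\bx\bj}=c_{x_1j_1}\cdots c_{x_nj_n}$. Then $G_\bx=\sum_\bj c_{\bx\bj}L_\bj^\dagger L_\bj$ and $\sum_\bx|c_{\bx\bj}|\le(2/p)^n$. Hence
\[
 V^\dagger G_\bx V=\tau_\bx\id+s_\bx\cdot\sigma,
 \qquad\text{where}\quad s_\bx=\sum_\bj c_{\bx\bj}\,r_\bj .
\]
These matrices are positive semidefinite of rank at most one, so $\tau_\bx=|s_\bx|$. They sum to $\id$, so $\sum_\bx\tau_\bx=1$. The triangle inequality in $\R^3$ gives
\begin{equation}\label{eq:leak}
 1=\sum_\bx|s_\bx|\le\sum_\bj\sum_\bx|c_{\bx\bj}|\,|r_\bj|\le(2/p)^n\sum_\bj|r_\bj| .
\end{equation}
Inserting \eqref{eq:leak} into \eqref{eq:circle} proves (b).
\end{proof}

It remains to apply the lemma to each layer of the circuit.

\begin{restateone}
For every non-unitary qubit channel $\cN$ there is $p\in(0,1]$ such that all circuits $C$ of length $T$ and width $n$, and all encoding and decoding channels $\cE$ and $\cD$, satisfy
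\[
 \onenorm{\cD\circ\iid(C)\circ\cE-\cI}\ \ge\ \frac12\Big(1-\big(1-(p/2)^{2n}\big)^{T/2}\Big).
\]
If $T\ge(2/p)^{2n}$, the right-hand side exceeds $1/6$.
\end{restateone}

\begin{proof}
Let $p$ be any admissible number; one exists by Lemma~\ref{lem:rankone}. Put $\kappa=\sqrt{1-(p/2)^{2n}}$. The noise layer $\cN_t$ in \eqref{eq:model} has Kraus operators $\proj zz\otimes L_\bj$, where $L_\bj$ is as in Lemma~\ref{lem:area}(b) for $n_t\le n$ qubits. For a map $A$ from $\C^2$ to its input space, parts (b) and (a) of the lemma give
\[
 \sum_{z,\bj}\area\big((\proj zz\otimes L_\bj)A\big)
 =\sum_{z,\bj}\area\big(L_\bj(\bra z\otimes\id)A\big)
 \le\kappa\sum_z\area\big((\bra z\otimes\id)A\big)
 \le\kappa\area(A).
\]

Expand $\cM=\cD\circ\iid(C)\circ\cE$ into products of Kraus operators, one layer at a time. We start from the identity on $\C^2$, which has area $1$. Each of the $T$ noise layers multiplies the total area by at most $\kappa$, and the other layers do not increase it. We end with $2\times2$ Kraus operators $A_\omega$ of $\cM$ such that
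\[
 \sum_\omega|\det A_\omega|\le\kappa^T .
\]
A $2\times2$ matrix $A$ with singular values $\mu_1,\mu_2$ satisfies $|\Tr A|^2\le(\mu_1+\mu_2)^2=\Tr(A^\dagger A)+2|\det A|$. As $\sum_\omega\Tr(A_\omega^\dagger A_\omega)=2$, it follows that
\[
 F(\cM)=\frac14\sum_\omega|\Tr A_\omega|^2\le\frac{1+\kappa^T}2 .
\]
The first claim now follows from \eqref{eq:fid}. If $T\ge(2/p)^{2n}$, then $\kappa^T\le e^{-1/2}<2/3$, which gives the second.
\end{proof}

We close this section with an interpretation of \eqref{eq:leak}. The equations $r_\bj=0$ are the diagonal part of the Knill--Laflamme conditions~\cite{KL} for the code $V$ to correct $\cN^{\otimes n}$ exactly. Inequality~\eqref{eq:leak} says that every code violates them by a total of at least $(p/2)^n$. Note also that the dimension of the physical systems matters only in Lemma~\ref{lem:rankone}. Theorem~\ref{thm:memory} therefore holds, with the same proof, for any qudit noise channel that has an admissible constant.

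\section{Consequences for fault-tolerant quantum computation}\label{sec:ft}

\subsection{Fault tolerance schemes}\label{sec:def}

We use the notion of~\cite{FMS}, including the convention made there that a simulation is at least as long as the circuit it simulates.

\begin{definition}
A \emph{fault tolerance scheme} against $\iid$ noise assigns to each circuit $C$ a sequence of circuits $FT^\ell(C)$, none of them shorter than $C$. It comes with noiseless encoders $\cE^\ell$ and decoders $\cD^\ell$, which depend on $C$ only through its numbers of input and output qubits. The circuit $FT^\ell(C)$ \emph{simulates $C$ to accuracy $\epsilon$} if
\[
 \onenorm{\cD^\ell\circ\iid\big(FT^\ell(C)\big)\circ\cE^\ell-C}\le\epsilon ,
\]
where $C$ also denotes the channel of the noiseless circuit. For every $C$ and every $\epsilon>0$, this is required to hold for all large $\ell$.
\end{definition}

The number of \emph{physical qubits} is the width $n'$ of $FT^\ell(C)$. If $C$ has width $n$, the \emph{space overhead} is $n'/n$.

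\subsection{The lower bound on the space overhead}\label{sec:bound}

\begin{restatetwo}
Let $\cN$ and $p$ be as in Theorem~\ref{thm:memory}, and put $\alpha_\cN=1/(2\log(2/p))$. Suppose that a fault tolerance scheme against $\iid$ noise simulates the identity circuit of width $n\ge1$ and length $T\ge1$ to accuracy $\epsilon\le1/6$, using $n'$ physical qubits. Then $\rQ(\cN)>0$ and
\[
 n'\ \ge\ \max\left\{\frac{(1-2\epsilon)n-h(\epsilon)}{\rQ(\cN)},\ \alpha_\cN\log T\right\}.
\]
In particular, even for $T=1$, if every accuracy can be reached with space overhead $n'/n\le\eta$, then $\eta\ge\rQ(\cN)^{-1}$.
\end{restatetwo}

\begin{proof}
Let $\cM$ be the $n$-qubit channel formed by the encoder, the noisy simulation and the decoder, and let $T'\ge T$ be the length of the simulation. Fixing $n-1$ of the input qubits and discarding the corresponding outputs gives a memory for one qubit with error at most $1/6$. Theorem~\ref{thm:memory} forces $T'<(2/p)^{2n'}$, and so $n'\ge\alpha_\cN\log T$.

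For the other term, apply $\cM$ to half of $\ket\Phi$ and call the resulting state $\xi$. Just after the first noise layer, which acts on some number $m\le n'$ of qubits, the state has the form
\begin{equation}\label{eq:first}
 \sum_zq_z\proj zz\otimes(\cI_R\otimes\cN^{\otimes m})(\rho_z)
\end{equation}
for a probability distribution $q$ and states $\rho_z$. With the classical register counted as part of $B$, its coherent information is the average of those of the states $(\cI_R\otimes\cN^{\otimes m})(\rho_z)$. By \eqref{eq:Q} this is at most $m\rQ(\cN)$, a bound that is trivial for $m=0$. The remaining layers do not act on $R$, so $I_c(\xi)\le n'\rQ(\cN)$.

Now conjugate $\xi$ by $\overline W\otimes W$ and average over the $n$-qubit Pauli operators $W$. By convexity this does not increase $I_c$. The result is diagonal in the Bell basis and has maximally mixed marginals. Of its $4^n$ eigenvalues, one is $F(\cM)$, which is at least $1-\epsilon$ by \eqref{eq:fid}. Its entropy is therefore at most $h(\epsilon)+2n\epsilon$, and
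\[
 n'\rQ(\cN)\ \ge\ I_c(\xi)\ \ge\ (1-2\epsilon)n-h(\epsilon).
\]
The right-hand side is positive because $h(1/6)<2/3$. This proves that $\rQ(\cN)>0$ and gives the first term. Finally, $n'\le\eta n$ implies $\eta\rQ(\cN)\ge1-2\epsilon-h(\epsilon)$. Letting $\epsilon\to0$ proves the last claim, even if $n$ and $T$ vary with $\epsilon$.
\end{proof}

Some correction to $\rQ(\cN)^{-1}n$ is needed at fixed $\epsilon$ and $n$. Consider dephasing noise $\cN(\rho)=(1-\lambda)\rho+\lambda Z\rho Z$, with $0<\lambda\le1/256$ below the fault tolerance threshold. Its capacity is $1-h(\lambda)<1$. Take a scheme whose first member leaves the circuit unencoded, such as level zero of a concatenated scheme. For $n=T=1$ this member has accuracy $2\lambda\le1/128$, although $n'=1<\rQ(\cN)^{-1}$.

For large $n$, the relative correction can be removed at fixed $\epsilon$ by quoting the strong converse \cite[Theorem~1]{BT}; see also~\cite{CT}. It states that for every channel $\cN$ and every $\gamma>0$ there is $\beta>0$ with the following property. If $m$ is large enough and $\log d\ge m(\rQ(\cN)+\gamma)$, then any input state and any decoder for $\cN^{\otimes m}$ produce a state whose overlap with the maximally entangled state on $\C^d\otimes\C^d$ is below $2^{-\beta m}$.

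\begin{corollary}\label{cor:strong}
In the setting of Theorem~\ref{thm:overhead}, for every $\gamma>0$ we have $n'>n/(\rQ(\cN)+\gamma)$ once $n$ exceeds a constant depending only on $\cN$ and $\gamma$.
\end{corollary}

\begin{proof}
The fidelity $F(\cM)\ge5/6$ is an average over the values $z$ in \eqref{eq:first}. So for some $z$, the input state $\rho_z$ achieves overlap at least $5/6$ with $d=2^n$, the rest of the computation serving as the decoder. If $n'\le n/(\rQ(\cN)+\gamma)$, add unused qubits until $m=\lfloor n/(\rQ(\cN)+\gamma)\rfloor$. For large $n$ this contradicts the strong converse.
\end{proof}

\appendix
\section{Appendix}

This appendix only compares constants; the proofs above do not depend on it. Write $\cN\ge q\cM$ if $\cN-q\cM$ is completely positive, and let $C_{\cM}=\sum_{i,k}\cM(\proj ik)\otimes\proj ik$ denote the Choi matrix. The constant of~\cite{FMS} is the largest number of one of the two forms in the next lemma. We proved Theorem~\ref{thm:memory} for every admissible $p$, so the lemma shows that both theorems hold with that constant.

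\begin{lemma}
Let $\cN$ and $\cM$ be qubit channels with $\cN\ge q\cM$, where $q\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\cM$ is entanglement breaking, then $q$ is admissible for $\cN$.
\item[(b)] If $\cM$ is non-unital and extremal, then $q^2\lambda_{\min}(C_{\cM^\dagger\circ\cM})/16$ is admissible for $\cN$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\{M_x\}$ is a Kraus representation of $\cM$, then the operators $\sqrt q\,M_x$, together with Kraus operators of $\cN-q\cM$, form a Kraus representation of $\cN$.

In case (a), the $M_x$ can be chosen of rank one. Take $G_x=M_x^\dagger M_x=q^{-1}(\sqrt q\,M_x)^\dagger(\sqrt q\,M_x)$. Each sum $\sum_x|c_{xj}|$ is then $1/q$ or $0$.

In case (b), Choi's criterion~\cite{Choi} says that for linearly independent Kraus operators $M_i$ of an extremal channel, the products $M_i^\dagger M_k$ are linearly independent. Hence there are at most two $M_i$, and exactly two because $\cM$ is not unitary. By the proof of Lemma~\ref{lem:rankone} we may assume that $M_1$ has rank one. Put $u=\|M_1\|^2$. Then $qu$ is admissible for $\cN$, by the same lemma.

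The $4\times4$ matrix $C_{\cM^\dagger\circ\cM}$ equals $\sum_{i,k}v_{ik}v_{ik}^\dagger$, where $v_{ik}$ is the vectorization of $M_i^\dagger M_k$. It is positive definite, as these four vectors are independent. Evaluating it on a unit vector orthogonal to $v_{12}$, $v_{21}$ and $v_{22}$ gives $\lambda_{\min}\le\|v_{11}\|^2=u^2$. The number in (b) therefore lies in $(0,qu]$, and a positive number below an admissible one is admissible.
\end{proof}

\end{document}
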